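\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{question}{Main Question}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sgn}{sgn}

\title{Which Block MDPs Can Be Learned Efficiently?\\ Matching Bounds from Threshold Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
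In a block MDP, an unknown decoder maps each observation to one of a few latent states. Golowich, Moitra and Rohatgi gave an oracle-free reinforcement learning algorithm for decoders that are shallow decision trees. What is it about a class of decoders that makes such an algorithm possible? For a broad family of classes, we show that the answer is \emph{threshold degree with bounded weights}.

Suppose that observations have $n$ attributes, and that every set of latent states is cut out by a polynomial threshold function of degree $D$ and weight $n^D$. We learn a near-optimal policy in time $n^{O(D)}$, up to polynomial factors, with no assumption on the latent dynamics. Conversely, fix \emph{any} function of slightly fewer than $\log n$ bits, and let $D$ be its threshold degree in this sense. Consider the decoders that apply the function to unknown attributes whenever an unknown conjunction holds. If Learning With Errors is exponentially hard, then every algorithm for this class needs time $n^{\Omega(D/\log\log n)}$. The proof turns a dual witness for threshold degree into a pseudorandom environment.

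As an application, we address the problem of size-$s$ decision trees left open by that work. The optimal running time is $n^{\widetilde\Theta((s/\log n)^{1/3})}$ for $\log^{1.01}n\le s\le\log^{2.49}n$, and the upper bound holds for all $s\ge\log n$. In particular, the $n^{O(\log s)}$ bound of supervised learning does not carry over to reinforcement learning.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) often deals with observations that are far more complicated than the dynamics behind them. The \emph{block MDP} \cite{DKJ19} models this situation. An unknown \emph{decoder} $\rho$, from a known class $\Phi$, maps each observation to one of $S$ latent states, and only the latent state matters for rewards and transitions. A near-optimal policy can be found from a number of episodes that grows with $\log|\Phi|$ \cite{JKA17}. But the algorithms that achieve this typically enumerate $\Phi$, or call an oracle that nobody knows how to implement.

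Golowich, Moitra and Rohatgi \cite{GMR23} found an exception. They gave a polynomial-time algorithm for sparse linear MDPs. From it they deduced that block MDPs on $\{0,1\}^n$ whose decoders are decision trees of depth $\log s$ can be learned in time $n^{O(\log s)}$. They also showed that noise-tolerant supervised learning of $\Phi$ is necessary for RL, and they proposed classes with such learners as the place to look for tractable block MDPs. The case they left open was trees of \emph{size} $s$, which can be PAC learned with random classification noise in time $n^{O(\log s)}$ \cite{EH89,Riv87,Sak93}.

Their question, whether there are well-motivated tractable classes of block MDPs, points to a more general one.

\begin{question}
Which property of a class of decoders determines the running time of reinforcement learning?
\end{question}

\subsection{Model}

\paragraph{Templates.} Observations are strings $x\in\Sigma^n$ of attributes, where $\Sigma=\{0,1\}^\ell$. A \emph{template} is any function $g:\Sigma^w\to[S-1]$. It reads $m=w\ell$ bits. As in feature selection, the learner knows $g$ but does not know which attributes are relevant. The class $\Phi_g$ consists of the decoders
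\begin{equation}\label{eq:gated}
\rho(x)=\begin{cases} g(x_{i_1},\dots,x_{i_w}) & \text{if } x_j=0^\ell \text{ for all } j\in J,\\ S&\text{otherwise,}\end{cases}
\end{equation}
for indices $i_1,\dots,i_w\in[n]$ and a set $J\subseteq[n]$. We call $J$ the \emph{gate}, and $S$ the \emph{blank} state. Decision lists, decision trees and multiclass linear classifiers are all closed under adding a gate.

\paragraph{Threshold degree.} A \emph{monomial} of degree $D$ is the indicator that $D$ given attributes take given values. The \emph{weight} of a linear combination of monomials is the $\ell_1$ norm of its coefficients. Let $\deg_n(g)$ be the least $D\ge1$ with the following property: for every set $U$ of latent states, some polynomial of degree at most $D$ and weight at most $n^D$ is at least $1$ on $g^{-1}(U)$ and at most $-1$ elsewhere. Interpolation gives $\deg_n(g)\le w$ when $|\Sigma|\le n$.

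\paragraph{Prior work.} Threshold degree does not determine the complexity of PAC learning. Gaussian elimination learns parities, which have full degree. Rivest's greedy algorithm \cite{Riv87} learns decision lists, which need exponential weights \cite{Bei94}, and it can be made to tolerate noise \cite{Sak93}. Weight does govern \emph{correlational} statistical queries \cite{Fel08}, but that is a restricted model of computation. For block MDPs, later work has compared RL with regression oracles \cite{GMR24,RF25}. It does not say what these oracles cost for a given class.

\subsection{Main result}

Write $A$ for the number of actions, $H$ for the horizon and $\ep$ for the target suboptimality. Our main result determines the exponent of $n$, up to a factor of $\log\log n$, for every sufficiently small template.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:intro}
Let $g$ be any template that reads at most $\log n/(\log\log n)^3$ bits, and let $D=\deg_n(g)$.
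\begin{enumerate}[itemsep=0pt]
\item Block MDPs with decoders in $\Phi_g$ can be learned in time $n^{O(D)}\cdot\poly(A,H,1/\ep)$.
\item If Learning With Errors (LWE) is exponentially hard and $D\gg\log\log n$, then they cannot be learned in time $n^{o(D/\log\log n)}\cdot\poly(1/\ep)$, even when $A=H=2$.
\end{enumerate}
\end{theorem}

The lower bound places no restriction on the algorithm, on its sample size, or on the form of its policy. So on these classes nothing does much better than searching over low-degree monomials, whatever algebraic or combinatorial structure the template has. The gate is needed for such a statement: regression for decision lists with two output values takes polynomial time \cite{KS94}.

The upper bound is a special case of a result about arbitrary decoders.

\begin{theorem}[Informal version of Theorem~\ref{thm:alg}]\label{thm:intro-alg}
Suppose that every set of latent states is separated from its complement, with margin $1$, by a combination of features from a known dictionary $\cF$ with $\ell_1$ norm at most $W$. Then an $\ep$-optimal policy can be learned from $\poly(W,S,A,H,1/\ep,\log|\cF|)$ episodes, in time $\poly(W,S,A,H,1/\ep,|\cF|)$.
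\end{theorem}

The embedding in \cite{GMR23} represents the latent states \emph{exactly} by combinations of features. Theorem~\ref{thm:intro-alg} only needs the signs to be right, and the MDP need not be linear in $\cF$. For trees of depth $\log s$, take $W=s$ and the monomials of degree $\log s$. This recovers the quasi-polynomial time and polynomial sample bounds of \cite{GMR23}.

\paragraph{Our techniques.} By duality, large threshold degree yields two distributions that agree on every $D-1$ attributes, although the template tells them apart. Our main technical contribution, Lemma~\ref{lem:lift}, converts any such pair into pseudorandom labelled examples. When the gate is open, the label says which distribution was used. When it is closed, the label is \emph{exactly} a fair coin. The second property is what makes the environment a block MDP. We obtain it by mixing in a second pseudorandom source that cancels the bias of the first at every point outside the gate.

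\subsection{Application: decision trees of size $s$}

\begin{corollary}[Informal version of Corollary~\ref{cor:trees}]\label{cor:intro}
For $s\ge\log n$, block MDPs on $\{0,1\}^n$ decoded by decision trees with $s$ leaves can be learned in time
\[n^{O((s/\log n)^{1/3}\log^2 s)}\cdot\poly(A,H,1/\ep).\]
If LWE is exponentially hard and $\log^{1.01}n\le s\le\log^{2.49}n$, then the exponent is optimal up to a factor $O(\log^3s)$. This holds even for decision lists with three latent states.
\end{corollary}

Golowich, Moitra and Rohatgi asked whether size-$s$ trees can be handled in time $n^{O(\log s)}$, either with polynomially many episodes or with $n^{O(\log s)}$ of them. Under our assumption both answers are negative, and even time $n^{\polylog s}\poly(1/\ep)$ is impossible. Decision lists are thus a natural class for which noisy PAC learning takes polynomial time and RL does not.

\begin{remark}[Limitations]
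Theorem~\ref{thm:intro} does not classify all decoder classes. Its lower bound concerns small templates, and applies to larger ones only through their restrictions. For trees of size $s=\poly(n)$, it leaves open whether time $2^{\polylog(n/\ep)}$ is possible. The lower bound also uses a small value of $\ep$, so it says nothing about constant accuracy at horizon two.
\end{remark}

\subsection{Additional related work}

\paragraph{Computation in RL.} Golowich, Moitra and Rohatgi \cite{GMR24} construct block MDPs in which exploration is harder than regression. Rohatgi and Foster \cite{RF25} show that reward-free RL is equivalent to a two-context regression problem. Our hard instances are already hard for ordinary regression. Efficient algorithms for linear Bellman complete MDPs \cite{Fan26} require the Bellman backups to be linear in known features, which we do not assume.

\paragraph{Learning with uneven noise.} Kearns and Schapire \cite{KS94} learn probabilistic decision lists whose probabilities move monotonically towards a fixed value along the list. Our hard lists have probabilities in $\{0,\frac12,1\}$, with the entries equal to $\frac12$ at the front.

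The closest precedent for our lower bound is by Diakonikolas, Ma, Ren and Tzamos \cite{DMRT25}, building on \cite{DK22}. They prove statistical query lower bounds for noisy multiclass linear classifiers by letting one class imitate a mixture of the others. Our blank state plays the same role. LWE has also been used to prove hardness for noisy halfspaces \cite{DKMR22,Tie23}, and for PAC learning juntas and decision trees \cite{Var26}. These results treat particular classes. A lower bound for noiseless PAC learning of trees also cannot exceed $n^{O(\log s)}$.

\paragraph{Borrowed tools.} Our regression routine is level-set boosting \cite{Kal04,GHK23}. Clustering predictions layer by layer goes back to \cite{DKJ19}, and truncating states that are hard to reach is used in \cite{GMR23}. The view of dual polynomials as pairs of locally indistinguishable distributions is from \cite{BIVW16}. Listing all guesses for a short piece of a secret as attributes is a folklore device. The degree and weight bounds in Section~\ref{sec:trees} adapt arguments of Klivans and Servedio \cite{KS06}, Beigel \cite{Bei94} and \v Spalek \cite{Spa08}.

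\subsection{Organization of the paper}

Section~\ref{sec:prelim} gives definitions. Sections~\ref{sec:ov1} and~\ref{sec:ov2} outline the two proofs. Section~\ref{sec:alg} analyzes the algorithm. Section~\ref{sec:lb} proves the lower bound and the main theorem. Section~\ref{sec:trees} treats decision trees.

\section{Preliminaries}\label{sec:prelim}

All spaces are finite and logarithms are in base $2$.

\subsection{Block MDPs and episodic RL}

A block MDP has an observation space $\cX$, $A$ actions, a horizon $H$ and a decoder $\rho:\cX\to[S]$. The first observation has an arbitrary distribution. The reward $r_h(x,a)\in[0,1]$ depends on $x$ only through $\rho(x)$. The transitions have the form
\[P_h(x'\mid x,a)=\widetilde P_h(\rho(x')\mid\rho(x),a)\cdot O_{h+1}(x'\mid\rho(x')),\]
where $O_{h+1}(\cdot\mid z)$ is a distribution on $\rho^{-1}(z)$.

An algorithm \emph{learns} a class $\Phi$ if, for every $\ep$ and every block MDP with $\rho\in\Phi$, it outputs an $\ep$-optimal policy with probability at least $2/3$. It interacts with the MDP only through complete episodes. A bound on its running time also bounds the number of episodes and the time needed to evaluate its policy.

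\subsection{Separable decoders}

\begin{definition}
Let $\cF$ be a set of functions $\cX\to\{\pm1\}$ that is closed under negation. A decoder $\rho$ is \emph{$W$-separable} by $\cF$ if for every $U\subseteq[S]$ there is $p=\sum_{f\in\cF}c_ff$ with $\|c\|_1\le W$, such that $p\ge1$ on $\rho^{-1}(U)$ and $p\le-1$ elsewhere.
\end{definition}

Necessarily $W\ge1$. We count one evaluation of a feature as one step.

\begin{lemma}\label{lem:weak}
Let $\rho$ be $W$-separable by $\cF$. Let $\mu:\cX\to\mathbb R$ be non-negative on $\rho^{-1}(U)$ and non-positive elsewhere, for some $U$. Then $\|\mu\|_1\le W\max_{f\in\cF}\sum_x\mu(x)f(x)$.
\end{lemma}
\begin{proof}
For the function $p$ that separates $U$, we have $\|\mu\|_1\le\sum_x\mu(x)p(x)$. Now expand $p$.
\end{proof}

A monomial $M$ equals $\frac12\cdot1+\frac12(2M-1)$. So a polynomial of degree $D$ and weight $W$ is a combination, with $\ell_1$ norm at most $W$, of the features $\pm(2M-1)$ with $\deg M\le D$. Call this dictionary $\cF_D$. It has size $n^{O(D)}$ when $|\Sigma|\le n$.

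\begin{lemma}\label{lem:gate}
If $D=\deg_n(g)$, then every $\rho\in\Phi_g$ is $n^{O(D)}$-separable by $\cF_D$.
\end{lemma}
\begin{proof}
Given $U\subseteq[S]$, take the polynomial $p$ for $g$ and $U\setminus\{S\}$. It satisfies $|p|\le n^D$ everywhere. Use $p\pm(n^D+1)\sum_{j\in J}(1-\one[x_j=0^\ell])$, with the plus sign if and only if $S\in U$.
\end{proof}

\subsection{Learning With Errors}

For each dimension $d$, fix a prime $q\in[d^2,2d^2]$ and a symmetric distribution $\chi$ on the integers in $[-q/8,q/8]$, with $\chi(0)\ge1/q$. We view $\chi$ as a distribution on $\F_q$. The LWE problem is to distinguish two sources of independent samples. In the \emph{LWE case} the samples are $(\alpha,\ip{\alpha}{\kappa}+e)$, where $\alpha\in\F_q^d$ is uniform, $e\sim\chi$, and the secret $\kappa\in\F_q^d$ is uniform and common to all samples. In the \emph{uniform case} they are uniform in $\F_q^{d+1}$.

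\begin{assumption}[Exponential hardness of LWE]\label{asm:lwe}
For some such choice of $q$ and $\chi$ there is $c_0>0$ such that, for all large $d$, no randomized circuit of size $2^{c_0d}$ distinguishes the two cases with advantage $1/3$.
\end{assumption}

The standard choice is a rounded Gaussian of width $q/(\sqrt d\log^2d)$, for which Regev \cite{Reg09} gives a quantum reduction from worst-case lattice problems. Truncating it at $q/8$ changes each sample by only $2^{-\omega(d)}$ in total variation.

\section{Technical Overview I: the algorithm}\label{sec:ov1}

The algorithm uses Lemma~\ref{lem:weak} in two ways.

\paragraph{Predicting.} Suppose that $\E[y\mid x]=\phi(x)$ depends only on the latent state. On a set where our current predictor equals a constant $v$, the sign of the residual $\phi(x)-v$ also depends only on the latent state. So a large residual is correlated with some feature, and boosting learns $\phi$.

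\paragraph{Choosing what to predict.} The latent states are never revealed, so we need observable labels. The difference $P_h(\cdot\mid x,a)-P_h(\cdot\mid x',a)$ has constant sign on each latent state. Hence if every feature of the next observation has about the same mean from $x$ and from $x'$, the two transition laws are close in $\ell_1$. We therefore predict the features of the next observation and cluster the predictions. A greedy pass finds at most $S^2$ predictions that suffice for clustering, which keeps the sample size logarithmic in $|\cF|$.

\paragraph{Exploring.} The clusters define a small tabular model, in which we plan to reach each cluster. All observations in a cluster have nearly the same transitions. So reaching the cluster in any way, and then acting at random, covers everything that can follow it. The coverage constant does not depend on the layer, and errors add up across layers instead of multiplying.

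\section{Technical Overview II: the lower bound}\label{sec:ov2}

Let $\psi$ be a signed measure on $\Sigma^w$ whose sign essentially agrees with the template, and whose marginal on any $D-1$ attributes is zero.

\paragraph{Hiding attributes.} We split the LWE secret into Reed--Solomon shares, any $D$ of which determine it. Each share is short enough that all its possible values can be listed. The reduction publishes field elements, each masked using one share, and the observation lists the result of unmasking under every guess. The correct guesses are the relevant attributes. One LWE sample lets the reduction read or set, up to small noise, any linear form in the hidden values that involves $D$ different shares.

\paragraph{A first attempt.} Draw $t\sim|\psi|$ and let the label be $\sgn\psi(t)$. For each bit of $t$, set one hidden \emph{data} value plus $D$ hidden \emph{gate} values equal to an encoding of that bit. The result is pseudorandom. If all gate values happen to be zero, then the data values spell out $t$, as we want. Otherwise they spell out a shift of $t$. The label is then still determined by the observation, so the blank state is not a single latent state.

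\paragraph{Cancelling the bias.} We add a second source of examples with exactly the opposite bias at each nonzero value of the gate. This source must never open the gate. We ensure that by setting a linear form in the gate values far from zero. To create the bias, we expand it in characters, read a random character with one more LWE sample, and flip a suitable coin. The reduction cannot read a character that involves fewer than $D$ shares. But those characters have coefficient zero, because the marginals of $\psi$ vanish.

\section{Learning with a separable decoder}\label{sec:alg}

\begin{theorem}\label{thm:alg}
There is an algorithm that, given $\cF$, $W$ and $S$, learns the class of decoders $\cX\to[S]$ that are $W$-separable by $\cF$. It uses $\poly(W,S,A,H,1/\ep,\log|\cF|)$ episodes and $\poly(W,S,A,H,1/\ep,|\cF|)$ time.
\end{theorem}

Throughout this section $\rho$ is $W$-separable by $\cF$.

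\subsection{Regression}

\begin{lemma}\label{lem:reg}
Let $(x,y)$ have any distribution on $\cX\times[0,1]$ such that $\phi(x)=\E[y\mid x]$ depends only on $\rho(x)$. Let $\gamma,\delta,\beta\in(0,1)$. From $\poly(W,1/\gamma,1/\delta,\log(|\cF|/\beta))$ samples, in time polynomial in this number and $|\cF|$, one can compute $\hat\phi$ such that $\Pr_x[|\hat\phi(x)-\phi(x)|>\gamma]\le\delta$ with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
Let $\eta=1/\lceil 2W/(\gamma\delta)\rceil$. The predictor takes values in $\{0,\eta,\dots,1\}$ and starts at $0$. In each round, use fresh samples to estimate
\[G(v,f)=\E\big[(y-v)f(x)\one[\hat\phi(x)=v]\big]\]
within $\eta^2/4$, for every value $v$ and every $f\in\cF$. There are at most $2/\eta$ values, so any sum over $v$ has error at most $\eta/2$. Let $f_v$ maximize the estimate for $v$.

If the maximal estimates sum to less than $3\eta/2$, stop. Apply Lemma~\ref{lem:weak} to $\mu(x)=\Pr[x](\phi(x)-v)\one[\hat\phi(x)=v]$ for each $v$. This gives $\E|\phi-\hat\phi|\le W\sum_v\max_fG(v,f)\le2\eta W\le\gamma\delta$, and Markov's inequality gives the claim.

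Otherwise $\sum_vG(v,f_v)\ge\eta$. Add $\eta f_v$ to $\hat\phi$ on each level set $\{\hat\phi=v\}$, and clip to $[0,1]$. Then $\E(\phi-\hat\phi)^2$ decreases by at least $2\eta^2-\eta^2$. So there are at most $\eta^{-2}$ updates. The predictor is evaluated by replaying them.
\end{proof}

\subsection{From predictions to cells}

\begin{lemma}\label{lem:cells}
Fix a step $h$ and $\zeta,\beta\in(0,1)$. Let $\nu$ be the law of $x_h$ under a given mixture of policies. From $\poly(W,S,A,1/\zeta,1/\beta,\log|\cF|)$ episodes, in time polynomial in this number and $|\cF|$, one can compute a map $c:\cX\to[S]$ with the following guarantee. With probability at least $1-\beta$, there is a set of \emph{good} observations, of $\nu$-mass at least $1-\zeta$, such that all good $x,x'$ with $c(x)=c(x')$ and all actions $a$ satisfy
\[|r_h(x,a)-r_h(x',a)|\le\zeta,\qquad\|P_h(\c\mid x,a)-P_h(\cdot\mid x',a)\|_1\le\zeta.\]
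For $h=H$ the second inequality is omitted.
\end{lemma}

\begin{proof}
Set $\gamma=\zeta/(36W)$, $p_0=\zeta/(2S)$, $N=\lceil p_0^{-1}\ln(4S/\beta)\rceil$ and $\delta=\min\{p_0^2/(8S^2),\ \beta/(4NS^2)\}$.

A \emph{test} $t$ is one of the functions $\phi_t(x)=r_h(x,a)$ or $\phi_t(x)=\E[(1+f(x_{h+1}))/2\mid x,a]$, for an action $a$ and $f\in\cF$. Each test depends only on $\rho(x)$. Apply Lemma~\ref{lem:reg} to all tests, reusing the same episodes and taking a union bound. Say that $x$ is \emph{accurate} on $t$ if $|\hat\phi_t(x)-\phi_t(x)|\le\gamma$. For each $t$, this fails on $\nu$-mass at most $\delta$. For a set $R$ of tests, let $d_R(x,x')=\max_{t\in R}|\hat\phi_t(x)-\hat\phi_t(x')|$, with $d_\emptyset=0$.

\emph{Selecting tests.} Start with $R=\emptyset$. For every test $t$, estimate within $p_0^2/8$ the probability, over independent $x,x'\sim\nu$, of the event
\begin{equation}\label{eq:split}
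d_R(x,x')\le12\gamma\quad\text{and}\quad|\hat\phi_t(x)-\hat\phi_t(x')|>16\gamma.
\end{equation}
If some estimate exceeds $p_0^2/2$, add that test to $R$ and repeat with fresh samples.

Say that $R$ \emph{splits} two latent states if some test in $R$ differs on them by more than $14\gamma$. While $|R|<S^2$, the pairs that are inaccurate on some test in $R\cup\{t\}$ have mass at most $2S^2\delta\le p_0^2/4$. When $t$ is added, event \eqref{eq:split} has probability at least $3p_0^2/8$, so it contains an accurate pair. The latent states of this pair are split by $t$ but not by $R$. Hence $|R|\le\binom S2$ throughout.

Call a latent state \emph{heavy} if its $\nu$-mass is at least $p_0$. At termination we have:
\begin{quote}
$(*)$ If two heavy states differ by at most $10\gamma$ on all tests in $R$, then they differ by at most $18\gamma$ on all tests.
\end{quote}
Otherwise, for the offending test $t$, every accurate pair from these two states satisfies \eqref{eq:split}. Such pairs have mass at least $3p_0^2/4$, so $t$ would have been added.

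\emph{Clustering.} Draw $N$ observations from $\nu$. With probability at least $1-\beta/2$, they include every heavy state and are all accurate on $R$. Choose a maximal subset with pairwise $d_R$-distances greater than $2\gamma$. Its elements have different latent states, so there are at most $S$ of them. Let $c(x)$ be the index of the element nearest to $x$.

Call $x$ good if its state is heavy and it is accurate on $R$. The remaining observations have mass at most $Sp_0+S^2\delta\le\zeta$. A good $x$ is within $2\gamma$ of a sample from its own state, and so within $4\gamma$ of its nearest chosen element. Two good observations in one cell are therefore within $8\gamma$ of each other, and their states differ by at most $10\gamma$ on $R$. By $(*)$, they differ by at most $18\gamma$ on all tests.

This gives the bound on rewards. For transitions, $P_h(\cdot\mid x,a)-P_h(\cdot\mid x',a)$ is a multiple of $O_{h+1}(\cdot\mid z)$ on each $\rho^{-1}(z)$. Lemma~\ref{lem:weak} bounds its $\ell_1$ norm by $36\gamma W=\zeta$.
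\end{proof}

\subsection{From cells to a near-optimal policy}

Assume $\ep\le1$, and set
\[\sigma=\frac{\ep}{2H^2S},\qquad C=\frac{2SA}{\sigma},\qquad e=\frac{\sigma}{12H},\qquad\zeta=\frac{e}{15C}.\]
The algorithm builds a tabular model $\widehat M$ whose states are cells. At each step $h$ some cells $K_h$ are \emph{kept}. An episode of $\widehat M$ \emph{halts}, and earns nothing more, when it enters a cell that is not kept. A policy on cells acts on observations through the maps $c_h$.

Let $\nu_1$ be the initial distribution. For $h=1,\dots,H$, do the following.
\begin{enumerate}[itemsep=0pt]
\item Compute $c_h$ by Lemma~\ref{lem:cells}, with $\nu=\nu_h$ and $\beta=1/(10H)$.
\item From fresh episodes, compute the empirical mean rewards $\hat r_h(c,a)$ under $x_h\sim\nu_h$. Compute also the empirical transitions $\widehat P_{h-1}(c'\mid c,a)$ under $x_{h-1}\sim\nu_{h-1}$. For $h=1$, use instead the empirical law $\widehat P_0$ of $c_1(x_1)$.
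\item For each cell $c$, find by dynamic programming a policy $\pi^{h,c}$ that maximizes the probability of entering $c$ at step $h$ in $\widehat M$. Put $c$ in $K_h$ if this probability is at least $\sigma$.
\item If $h<H$, let $\nu_{h+1}$ be the law of $x_{h+1}$ when we draw $c\in[S]$ uniformly, follow $\pi^{h,c}$ up to step $h$, and then take a uniform action.
\end{enumerate}
Finally, output an optimal policy $\hat\pi$ of $\widehat M$.

Define the model error
\[\mathrm{err}_h(x)=\max_a\Big\{|r_h(x,a)-\hat r_h(c_h(x),a)|+\big\|\mathrm{Law}(c_{h+1}(x_{h+1})\mid x,a)-\widehat P_h(\cdot\mid c_h(x),a)\big\|_1\Big\},\]
omitting the second term for $h=H$. It is at most $3$.

Suppose first that $\hat r_h$ and $\widehat P_h$ are the exact averages over cells. Draw $x\sim\nu_h$, and then draw $x'$ from $\nu_h$ conditioned on the cell of $x$. Both are good with probability at least $1-2\zeta$. By convexity, $\E_{\nu_h}\mathrm{err}_h\le2\zeta+3\cdot2\zeta$. With $\poly(S,A,H,1/\zeta)$ episodes, sampling adds at most $2\zeta$ to this mean. So with probability at least $2/3$, all calls to Lemma~\ref{lem:cells} succeed, $\widehat P_0$ has $\ell_1$ error at most $\zeta$, and
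\begin{equation}\label{eq:err}
\E_{\nu_h}\mathrm{err}_h\le10\zeta\qquad\text{for all }h.
\end{equation}
We condition on this event. Our inductive hypothesis is
\[(I_h):\qquad\Pr{}^{\pi^{h,c}}[x_h\text{ is good and }c_h(x_h)=c]\ge\sigma/2\quad\text{for all }c\in K_h.\]
Let $E_j$ be the event that $x_1,\dots,x_{j-1}$ are all good and lie in kept cells.

\begin{lemma}\label{lem:couple}
Suppose that $(I_j)$ holds for all $j<h$. Then every policy $\pi$ satisfies
\begin{equation}\label{eq:cover}
\E^\pi\big[\one_{E_j}\cdot(\one[x_j\text{ is not good}]+\mathrm{err}_j(x_j))\big]\le e\qquad\text{for all }j\le h.
\end{equation}
Moreover, its episode can be coupled with an episode of $\widehat M$ under some randomized history-dependent policy so that, except with probability $2He$, the following holds. Up to and including step $h$ or the halting step, whichever is first, the two episodes have the same cells and actions, and all observations are good. If $\pi$ is a policy on cells, then the policy in $\widehat M$ can be taken to be $\pi$.
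\end{lemma}

\begin{proof}
Let $2\le j\le h$, let $x$ be good at step $j-1$ with cell $c\in K_{j-1}$, and let $a$ be an action. Let $Q$ be the law of $x_j$ when we follow $\pi^{j-1,c}$ and play $a$, conditioned on the event in $(I_{j-1})$. Then $Q\le C\nu_j$ pointwise. By Lemma~\ref{lem:cells}, $\|P_{j-1}(\cdot\mid x,a)-Q\|_1\le\zeta$. Hence every function $L\ge0$ satisfies
\[\E^\pi[\one_{E_j}L(x_j)]\le C\,\E_{\nu_j}L+\zeta\max L.\]
This also holds for $j=1$. The function in \eqref{eq:cover} is at most $4$, and by \eqref{eq:err} its mean under $\nu_j$ is at most $11\zeta$. So the left side of \eqref{eq:cover} is at most $15C\zeta=e$.

For the coupling, copy the actions of $\pi$ into $\widehat M$ and couple the next cells maximally. Declare failure if the cells differ or an observation is not good. After a failure, let the episodes continue independently. The first cells differ with probability at most $\zeta$. The cells following step $j$ differ with conditional probability at most $\mathrm{err}_j(x_j)$. By \eqref{eq:cover}, the failure probability is at most $\zeta+He\le2He$.
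\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Suppose that $(I_j)$ holds for $j<h$, and apply Lemma~\ref{lem:couple} to $\pi^{h,c}$ with $c\in K_h$. The probability in $(I_h)$ is at least $\sigma-2He\ge\sigma/2$. By induction, Lemma~\ref{lem:couple} holds with $h=H$.

Let $\widehat V$ be the optimal value of $\widehat M$. While the coupling holds, the rewards in the two episodes differ by at most $\mathrm{err}_j(x_j)$. Since rewards are non-negative, $\hat\pi$ has true value at least $\widehat V-He-2H^2e$.

By the definition of $K_h$, every policy in $\widehat M$ halts with probability at most $HS\sigma$. So every policy has true value at most $\widehat V+He+H(2He+HS\sigma)$. The suboptimality of $\hat\pi$ is therefore at most $6H^2e+H^2S\sigma\le\ep$. The bounds on episodes and time follow from Lemma~\ref{lem:cells}.
\end{proof}

\section{A lower bound for every template}\label{sec:lb}

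The following reduction is unconditional.

\begin{theorem}\label{thm:red}
Let $n$ be sufficiently large. Let $g$ be a template that reads $m\le\log n/(\log\log n)^3$ bits, and let $3\le D\le\deg_n(g)$. Set
\[k=\Big\lfloor\frac{\log n}{10\log\log n}\Big\rfloor,\qquad d=Dk,\qquad\ep=q^{-4mD},\]
where $q$ is the LWE modulus in dimension $d$. Suppose that an algorithm learns the decoders in $\Phi_g$ with $|J|\le mD$, for $A=H=2$ and this $\ep$, in time $\mathsf t\le2^d$. Then a randomized circuit of size $\poly(n,\mathsf t,1/\ep)$ solves LWE in dimension $d$ with advantage $1/3$.
\end{theorem}

Since $D\le w\le m$, we have $d\le\log^2n$ and $\log q\le5\log\log n$. It follows that
\begin{equation}\label{eq:params}
w<q,\qquad(w+mD)\,q^k\le n,\qquad\log(1/\ep)=O(d/\log\log n).
\end{equation}

\subsection{The dual witness}

\begin{lemma}\label{lem:dual}
There are a set $U\subseteq[S-1]$ and a function $\psi:\Sigma^w\to\mathbb R$ with $\|\psi\|_1=1$ such that the following hold. Let $G(t)=1$ if $g(t)\in U$, and $G(t)=-1$ otherwise.
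\begin{enumerate}[itemsep=0pt]
\item $\sum_t\psi(t)f(t)=0$ for every function $f$ that depends on fewer than $D$ attributes.
\item $\Pr_{t\sim|\psi|}[\sgn\psi(t)\ne G(t)]\le\tau:=n^{-(D-2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $D-1<\deg_n(g)$, for some $U$ there is no polynomial $p$ of degree at most $D-1$ and weight at most $n^{D-1}$ with $Gp\ge1$. By the minimax theorem, there is a distribution $\mu$ on $\Sigma^w$ with $|\E_\mu[GM]|\le n^{-(D-1)}$ for every monomial $M$ of degree at most $D-1$.

Put $\psi_0=\mu G$ and identify $\Sigma^w$ with $\{0,1\}^m$. Call a parity function \emph{low} if it depends on fewer than $D$ attributes. A low parity $f$ is a signed sum of at most $2^m$ monomials of degree at most $D-1$, so $|\ip{\psi_0}{f}|\le2^mn^{-(D-1)}$. The projection $\psi_1=2^{-m}\sum_{f\text{ low}}\ip{\psi_0}{f}f$ therefore has $\|\psi_1\|_1\le4^mn^{-(D-1)}\le\tau/2$.

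Let $\psi=(\psi_0-\psi_1)/\|\psi_0-\psi_1\|_1$. The first claim holds by construction. Wherever $\psi G<0$ we have $|\psi_0-\psi_1|\le|\psi_1|$. Since $\|\psi_0-\psi_1\|_1\ge1/2$, the second claim follows.
\end{proof}

\subsection{Hidden values}

Write the secret as $\kappa=(\kappa_0,\dots,\kappa_{D-1})$ with $\kappa_l\in\F_q^k$. For $i\in[w]$, its $i$th \emph{share} is $\kappa(i)=\sum_li^l\kappa_l$. We use two kinds of \emph{positions}, and each position $j$ has an index $i(j)\in[w]$.
\begin{itemize}[itemsep=0pt]
\item There is one \emph{data position} for each of the $m$ input bits of $g$. Its index is the attribute that contains the bit.
\item Each data position has its own \emph{group} of $D$ \emph{gate positions}, with indices $1,\dots,D$.
\end{itemize}
An example assigns a public pair $(a_j,c_j)\in\F_q^k\times\F_q$ to each position $j$. The \emph{hidden value} at $j$ is
\[v_j=c_j-\ip{a_j}{\kappa(i(j))}.\]
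Write $v=(z,u)$, where $z\in\F_q^m$ lists the data values and $u\in\F_q^{mD}$ lists the gate values. Let $\bar u\in\F_q^m$ list the sums of $u$ over the groups.

\begin{lemma}[Measuring a linear form]\label{lem:measure}
Let $\xi$ be a vector over $\F_q$ indexed by the positions. Let $Q$ be a set of $D$ positions in its support, with distinct indices. Suppose that $a_j$ has been chosen for all other $j$ in the support, but not for $j\in Q$. From a fresh sample $(\alpha,b)$, we can choose $(a_j)_{j\in Q}$ so that it is uniform and independent of all earlier choices, and the following holds.
\begin{enumerate}[itemsep=0pt]
\item In the LWE case, however $c$ is chosen, $\ip{\xi}{c}-b=\ip{\xi}{v}-e$. Here $e\sim\chi$ is the noise of the sample, which is independent of $(a_j)_{j\in Q}$ and of all earlier choices.
\item In the uniform case, $b$ is uniform and independent of $(a_j)_{j\in Q}$ and of all earlier choices.
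\end{enumerate}
\end{lemma}

\begin{proof}
Split $\alpha$ into blocks $\alpha_0,\dots,\alpha_{D-1}\in\F_q^k$. Solve the equations $\sum_j\xi_j\,i(j)^l\,a_j=\alpha_l$, for $0\le l<D$, in the unknowns $(a_j)_{j\in Q}$. The matrix is a Vandermonde matrix with nonzero column scalings. So the solution is a bijective function of the uniform vector $\alpha$. Finally, $\sum_j\xi_j\ip{a_j}{\kappa(i(j))}=\sum_l\ip{\alpha_l}{\kappa_l}=\ip{\alpha}{\kappa}$.
\end{proof}

\subsection{From a dual witness to pseudorandom examples}

Let $\Delta=\lfloor q/2\rfloor$. Fix a map $\mathrm{round}:\F_q\to\{0,1\}$ that sends $\Delta t+e$ to $t$ for all $t\in\{0,1\}$ and $|e|\le q/8$. We apply it to vectors coordinatewise.

\begin{lemma}\label{lem:lift}
There is a procedure that turns at most $m$ samples into an example $(a,c,y)$, with $y\in\{\pm1\}$, and has the following properties.
\begin{enumerate}[itemsep=0pt]
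\item In the uniform case, $y$ is uniform and independent of $(a,c)$.
\item In the LWE case, for every fixed secret:
\begin{enumerate}[itemsep=0pt]
\item $\Pr[u=0]\ge q^{-3mD}$;
\item conditioned on $u=0$, the string $t=\mathrm{round}(z)$ has law $|\psi|$, and $y=\sgn\psi(t)$;
\item $\E[y\mid a,c]=0$ whenever $u\ne0$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega=\exp(2\pi\sqrt{-1}/q)$ and $\beta=\E_{e\sim\chi}\omega^e$. Since $\chi$ is symmetric and supported in $[-q/8,q/8]$, the number $\beta$ is real and lies in $[1/2,1]$. Define
\[\Psi(z)=\sum_{t\in\{0,1\}^m}\psi(t)\prod_{j=1}^m\chi(z_j-\Delta t_j),\qquad\lambda=\frac{\beta\,\chi(0)\,q^{1-m}}{q^{mD}-1}.\]
Note that $\|\Psi\|_1\le1$. The procedure runs \textsc{Encode} with probability $\lambda/(1+\lambda)$, and \textsc{Cancel} otherwise.

\medskip\noindent\textsc{Encode.} Draw $t\sim|\psi|$ and set $y=\sgn\psi(t)$. For each data position $j$, do the following.
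\begin{enumerate}[itemsep=0pt]
\item Draw $a_j$ uniformly. Let $\xi$ be the indicator vector of $j$ together with its group.
\item Measure $\xi$, with $Q$ equal to the group, and obtain $b$.
\item Choose $c$ on these $D+1$ positions uniformly, subject to $\ip{\xi}{c}=b+\Delta t_j$.
\end{enumerate}

\noindent\textsc{Cancel.}
\begin{enumerate}[itemsep=0pt]
\item Draw a uniform nonzero $u^\star\in\F_q^{mD}$. Pick a position $j_0$ with $u^\star_{j_0}\ne0$, and a group $Q$ that does not contain it. Let $h\in\F_q^{mD}$ equal $1$ on $Q$ and $0$ outside $Q\cup\{j_0\}$, with $h_{j_0}$ chosen so that $\ip{h}{u^\star}=\Delta$.
\item Draw $a_j$ uniformly at the gate positions outside $Q$. Measure $h$ and obtain $b$. Choose $c$ on all positions uniformly, subject to $\ip{h}{c}=b+\Delta$.
\item Draw a uniform vector $\xi$ indexed by all positions. Put
\[F(z,u)=\Psi(z+\bar u)\one[u=u^\star],\qquad\widehat F(\xi)=\sum_vF(v)\,\omega^{-\ip{\xi}{v}}.\]
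Then $|\widehat F(\xi)|\le1$.
\item Suppose that the data positions in the support of $\xi$ have fewer than $D$ distinct indices. Then draw $y$, and $a_j$ at all data positions, uniformly.
\item Otherwise, let $Q'$ consist of $D$ such positions with distinct indices. Draw $a_j$ uniformly at the other data positions. Measure $\xi$ with the set $Q'$ and obtain $b'$. Put $\theta=\ip{\xi}{c}-b'$, and draw $y$ with mean $-\mathrm{Re}(\widehat F(\xi)\,\omega^\theta)$.
\end{enumerate}

\emph{The uniform case.} In both branches, each value $b$ is uniform and independent of the earlier choices. So $(a,c)$ is uniform, and in \textsc{Encode} it is independent of $t$. There $y$ is unbiased because $\sum_t\psi(t)=0$. In step 5 of \textsc{Cancel}, $\theta$ is uniform given $(a,c,u^\star,\xi)$, so $\omega^\theta$ has conditional mean zero. This proves the first claim.

\emph{The LWE case.} Fix the secret. By Lemma~\ref{lem:measure}, the vector $a$ is uniform and independent of the branch, of $t,u^\star,\xi$, and of the noise terms. Given all of these, $v$ is uniform subject to the following constraints, none of which involves $a$:
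\[z_j+\bar u_j=\Delta t_j+e_j\ \text{ for all }j\quad(\textsc{Encode}),\qquad\quad\ip{h}{u}=\Delta+e\quad(\textsc{Cancel}).\]
In step 5 we have $\theta=\ip{\xi}{v}-e'$ for a further noise term $e'$. Hence $a$ is independent of $(v,y)$, and $\E[y\mid a,c]=\E[y\mid v]$. It suffices to compute the \emph{signed mass} $\E[y\cdot\one[v=(z,u)]]$ of each point in each branch.

In \textsc{Encode}, $u$ is uniform, and the signed mass is
\begin{equation}\label{eq:encode}
q^{-mD}\,\Psi(z+\bar u).
\end{equation}

In \textsc{Cancel}, condition on $u^\star$. The point $(z,u)$ has probability
\begin{equation}\label{eq:cancel}
q^{1-m-mD}\,\chi(\ip{h}{u}-\Delta).
\end{equation}
Let $\xi_z$ be the data part of $\xi$. Up to a factor of modulus one, $\widehat F(\xi)$ equals
\[\sum_t\psi(t)\ \E_{e\sim\chi^m}\,\omega^{-\ip{\xi_z}{\Delta t+e}}.\]
In the situation of step 4, the expectation depends on fewer than $D$ attributes of $t$. So $\widehat F(\xi)=0$ there, by Lemma~\ref{lem:dual}. Since $\xi$ and $e'$ are independent of $v$, steps 4 and 5 together give
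\[\E[y\mid v,u^\star]=-\beta\cdot\mathrm{Re}\ \E_\xi\big[\widehat F(\xi)\,\omega^{\ip{\xi}{v}}\big]=-\beta F(v),\]
by Fourier inversion. This vanishes unless $u=u^\star$, and in that case \eqref{eq:cancel} equals $q^{1-m-mD}\chi(0)$. Averaging over $u^\star$, the signed mass in \textsc{Cancel} at a point with $u\ne0$ is
\[-\frac{\beta\,\chi(0)\,q^{1-m-mD}}{q^{mD}-1}\,\Psi(z+\bar u)=-\lambda\,q^{-mD}\,\Psi(z+\bar u).\]
The two branches are mixed in the ratio $\lambda:1$, so this cancels \eqref{eq:encode} exactly. That proves (c).

At $u=0$, the probability \eqref{eq:cancel} is zero because $\chi(-\Delta)=0$. So $u=0$ occurs only in \textsc{Encode}. There $u$ is independent of $t$, and $u=0$ implies $z=\Delta t+e$. That proves (b). Finally, $\frac12q^{-m-mD}\le\lambda\le1$, and hence
\[\Pr[u=0]=\frac{\lambda}{1+\lambda}\,q^{-mD}\ge\tfrac14q^{-m-2mD}\ge q^{-3mD}.\qedhere\]
\end{proof}

\subsection{Putting it all together}

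\begin{proof}[Proof of Theorem~\ref{thm:red}]
\emph{Observations.} We map $(a,c)$ to an observation $x\in\Sigma^n$. For each guess $\kappa'\in\F_q^k$, include the following attributes.
\begin{itemize}[itemsep=0pt]
\item For each $i\in[w]$, an attribute whose $\ell$ bits are $\mathrm{round}(c_j-\ip{a_j}{\kappa'})$, for the data positions $j$ with index $i$.
\item For each gate position $j$, an attribute that is $0^\ell$ if $c_j=\ip{a_j}{\kappa'}$, and $1^\ell$ otherwise.
\end{itemize}
By \eqref{eq:params} there are at most $n$ attributes, and we pad with zeros. The attributes whose guess is the correct share define a decoder $\rho\in\Phi_g$ with $|J|=mD$. It outputs the blank state if $u\ne0$, and $g(\mathrm{round}(z))$ otherwise.

The function $G$ is not constant, so choose $t^+,t^-$ with $G(t^\pm)=\pm1$. Let $x^\pm$ be the observation in which all gate attributes are $0^\ell$, and in which the attribute for $i$ equals $t^\pm_i$ under every guess. Then $\rho(x^\pm)=g(t^\pm)$, whatever the secret is.

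\emph{The environment.} To simulate an episode, generate an example by Lemma~\ref{lem:lift} and present $x$. The actions are $\pm1$, and the first step has no reward. If the action equals $y$, move to $x^+$, which has reward $1$. Otherwise move to $x^-$, which has reward $0$.

In the uniform case, every policy has value exactly $1/2$.

In the LWE case, consider the ideal environment in which $y$ is replaced by $G(\mathrm{round}(z))$ whenever $u=0$. By Lemma~\ref{lem:lift}(c), in that environment $\E[y\mid x]$ is $0$ on the blank state, $1$ on the states in $U$, and $-1$ on the other states. So the ideal environment is a block MDP with decoder $\rho$, whose reward at the second step is $\one[\rho(x)\in U]$. By Lemma~\ref{lem:lift}(a), its optimal value is
\[\tfrac12+\tfrac12\Pr[u=0]\ge\tfrac12+2\ep.\]
By Lemmas~\ref{lem:dual} and~\ref{lem:lift}(b), a simulated episode differs from an ideal one with probability at most $\tau\le n^{-D/3}$.

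\emph{The distinguisher.} Run the learner for at most $\mathsf t$ steps. Then run its policy on $O(\ep^{-2})$ fresh episodes, rejecting if a time bound is exceeded. Accept if the average reward exceeds $\frac12+\frac\ep2$.

By \eqref{eq:params}, this uses at most $2^{d+1}$ episodes, and $2^{d+1}\tau=o(1)$. Choose the number of test episodes so that Hoeffding's inequality gives an estimation error below $\ep/2$ with probability $0.99$. The test then accepts with probability at least $2/3-0.01-o(1)$ in the LWE case, and at most $0.01$ in the uniform case.

The probabilities used in Lemma~\ref{lem:lift} do not depend on the secret. They fit in tables with $q^{O(mD)}=\poly(1/\ep)$ entries, which we hard-wire. Rounding them, and the uniform draws, to $\poly(d)$ bits changes the acceptance probabilities by $o(1)$. The circuit has size $\poly(n,\mathsf t,1/\ep)$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
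Let $g$ be a template that reads $m\le\log n/(\log\log n)^3$ bits.
\begin{enumerate}[itemsep=0pt]
\item The class $\Phi_g$ can be learned in time $n^{O(\deg_n(g))}\poly(A,H,1/\ep)$.
\item Under Assumption~\ref{asm:lwe}, there are constants $c_1,C_1>0$, independent of $g$, such that the following holds for every constant $K$ and all sufficiently large $n$. If $C_1\log\log n\le D\le\deg_n(g)$, then no algorithm learns $\Phi_g$ in time $n^{c_1D/\log\log n}\,\ep^{-K}$. This remains true when $A=H=2$ and $|J|\le mD$.
\end{enumerate}
\end{theorem}

\begin{proof}
The template takes at most $2^m\le n$ values, so we may assume $S\le n+1$. The first claim then follows from Lemma~\ref{lem:gate} and Theorem~\ref{thm:alg}.

For the second, use the parameters of Theorem~\ref{thm:red}. We have $d\ge D\log n/(20\log\log n)$. So $n^{c_1D/\log\log n}\le2^{20c_1d}$ and $n\le2^{20d/C_1}$. Also $\ep^{-K}=2^{o(d)}$, by \eqref{eq:params}. If $c_1$ and $1/C_1$ are small enough, then the running time is at most $2^d$, and the resulting circuit has size less than $2^{c_0d}$. This contradicts Assumption~\ref{asm:lwe}.
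\end{proof}

\section{Decision trees of size $s$}\label{sec:trees}

\begin{corollary}\label{cor:trees}
Let $\Phi$ be the class of decision trees on $\{0,1\}^n$ with at most $s$ leaves.
\begin{enumerate}[itemsep=0pt]
\item If $s\ge\log n$, then $\Phi$ can be learned in time $n^{O((s/\log n)^{1/3}\log^2s)}\poly(A,H,1/\ep)$.
\item Under Assumption~\ref{asm:lwe}, there is $c_2>0$ such that the following holds for every constant $K$ and all sufficiently large $n$. If $\log^{1.01}n\le s\le\log^{2.49}n$, then no algorithm learns $\Phi$ in time $n^{c_2(s/\log n)^{1/3}/\log s}\ep^{-K}$. This remains true for decision lists with three latent states and $A=H=2$.
\end{enumerate}
\end{corollary}

The proof uses two bounds on threshold weight. The first follows \cite{KS06}.

\begin{lemma}\label{lem:ptf}
Let $B\ge2$ be an integer. For every $\{\pm1\}$-valued decision tree $G$ with at most $s$ leaves, there is a polynomial $p$ with $Gp\ge1$ that has degree $O(\sqrt B\log B\log s)$ and weight $2^{O(s/B+\sqrt B\log B)}$.
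\end{lemma}

\begin{proof}
Some leaf has depth at most $\log s$. Repeatedly removing such a leaf writes $G$ as a list of at most $s$ rules, followed by a default value $y_0$ \cite{Blu92}. Rule $i$ outputs $y_i$ if a monomial $M_i$ of degree at most $\log s$ equals $1$. Split the list into $N\le\lceil s/B\rceil$ blocks of at most $B$ consecutive rules.

Let $T_r$ be the Chebyshev polynomial of degree $r$. Choose $r=O(\sqrt B\log B)$ so that $T_r(B/(B-1))\ge4B$, and let
\[Q(j)=T_r\Big(\frac{B-j}{B-1}\Big)\Big/\,T_r\Big(\frac{B}{B-1}\Big).\]
Then $Q(0)=1$, and $|Q(j)|\le1/(4B)$ for $1\le j\le B$. For block $b$, define
\[P_b=\sum_iy_iM_i\cdot Q\Big(\sum_{i'<i}M_{i'}\Big),\]
where both sums range over that block. If no rule in the block fires, then $P_b=0$. Otherwise $P_b$ is within $1/4$ of the output of the first rule in the block that fires. The coefficients of $T_r$ have $\ell_1$ norm at most $3^r$, and its argument has weight at most $4$. So $P_b$ has weight at most $B\cdot12^r$.

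Take $p=y_0+\sum_{b=1}^N4^{N-b+1}P_b$. If $b$ is the first block with a firing rule, its term has the correct sign and magnitude at least $\frac34\cdot4^{N-b+1}$. The remaining terms total at most $\frac5{12}\cdot4^{N-b+1}$ in magnitude. Hence $Gp\ge1$.
\end{proof}

The second bound is a version of Beigel's argument \cite{Bei94} that reuses the same few attributes at every level.

\begin{lemma}\label{lem:max}
Let $w=16D^2$, identify $\Sigma$ with $\{0,\dots,T-1\}$, and let $G(t)=(-1)^{\max_it_i}$ on $\Sigma^w$. Every polynomial $p$ of degree at most $D$ with $Gp\ge1$ has weight at least $4^{T-1}$.
\end{lemma}

\begin{proof}
Let $V_r$ be the maximum of $|p(t)|$ over all $t$ with $\max_it_i=r$. We have $V_0\ge1$, and the weight is at least $V_{T-1}$. So it suffices to show that $V_r\le V_{r+1}/4$ for $r<T-1$.

Fix $t$ that attains $V_r$. Let $P(j)$ be the mean of $(-1)^rp$ over the points obtained from $t$ by raising $j$ random attributes to $r+1$. By symmetrization \cite{MP69}, $P$ is a polynomial of degree at most $D$. Moreover $P(0)=V_r$, and $-V_{r+1}\le P(j)<0$ for $j=1,\dots,w$.

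Lagrange interpolation at the nodes $j_0=1$ and $j_i=16i^2$, for $1\le i\le D$, gives $P(0)=\sum_{i=0}^D\lambda_iP(j_i)$, where $\lambda_i=\prod_{i'\ne i}j_{i'}/(j_{i'}-j_i)$. We have $\lambda_0>0$. For $i\ge1$,
\[|\lambda_i|=\frac1{16i^2-1}\cdot\frac{2\,(D!)^2}{(D-i)!\,(D+i)!}\le\frac2{15i^2}.\]
Therefore $V_r\le V_{r+1}\sum_{i\ge1}2/(15i^2)\le V_{r+1}/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trees}]
For the first claim, note that $S\le s$ without loss of generality, and that the $\pm1$ indicator of any set of latent states is a tree with at most $s$ leaves. Apply Lemma~\ref{lem:ptf} with $B=\lceil(s/\log n)^{2/3}\rceil+1$. Both the dictionary size and the weight are $n^{O((s/\log n)^{1/3}\log^2s)}$. Now apply Theorem~\ref{thm:alg}.

For the second claim, let $n_0=\lfloor\sqrt n\rfloor$ and $D=\lfloor(s/(50\log n))^{1/3}\rfloor$. Let $T=2^\ell$ be the power of two in $[D\log n,2D\log n)$. Take the two-valued template $g=G$ of Lemma~\ref{lem:max}, on observations in $\Sigma^{n_0}$. Since $4^{T-1}>n_0^D$, we have $\deg_{n_0}(g)>D$. The template reads $m=16D^2\ell=O(\log^{0.999}n)$ bits, and $D\gg\log\log n$. So Theorem~\ref{thm:main} applies with $n_0$ in place of $n$.

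Replace each attribute by the $T$ indicators of its values. This uses $n_0T\le n$ Boolean variables. A decoder in $\Phi_g$ with $|J|\le mD$ becomes the following decision list. First, for each $j\in J$, output the blank state if attribute $j$ is nonzero. Next, for $r=T-1,\dots,1$ and each $i\in[w]$, output $(-1)^r$ if the $i$th relevant attribute equals $r$. The default value is $+1$. The list has at most $mD+wT\le48D^3\log n<s$ tests, so it is a tree with at most $s$ leaves.

A learner for these lists therefore learns $\Phi_g$ with $|J|\le mD$. Since $\log s=\Theta(\log\log n)$, the claim follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[A weaker assumption]
Ruling out the running time asked for in \cite{GMR23} does not need exponential hardness. Take $s=\lceil\log^2n\rceil$ in the construction above. Then $d=\widetilde\Theta(\log^{4/3}n)$ and $\log(1/\ep)=\widetilde O(\log n)$. By Theorem~\ref{thm:red}, a learner with running time $n^{\polylog s}\poly(1/\ep)$ would solve LWE in these dimensions with circuits of size $2^{\widetilde O(d^{3/4})}$.
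\end{remark}

\end{document}
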